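# Zero Relativity Gap: What Policy Returns Determine About a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a source and a target Markov Decision Process (MDP) give every stationary policy the same expected return. This is the goal of Relative Transition Optimization (RTO), which trains a simulator by shrinking the difference of returns. We classify all such pairs of finite MDPs. The returns determine how the decision at each state influences the visits to every other state, up to one kind of ambiguity: a subtask may be run backwards in time.

The classification has three consequences. First, if the same states affect both returns, then agreement to third order at one generic policy implies agreement at every policy, while second order is not enough. Second, equality of all returns, and equality of policy rankings, can be decided in deterministic polynomial time. Third, for almost every target with at least three states and three actions, a nontrivial simulator that never misranks two nearby policies on one task has the exact occupancy measure of every policy. It is therefore correct on all tasks. We also prove a polynomially stable version for approximately equal returns.

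## 1 Introduction

A policy trained in a simulator is useful to the extent that the simulator predicts its return in the real environment. Xu et al. (2024) turn this observation into a method for policy transfer. Let $J(\pi)$ and $\hat J(\pi)$ be the returns of a policy in the target and in a trainable source. Their RTO algorithm adjusts the source to shrink $|\hat J(\pi)-J(\pi)|$, the dynamics-induced part of what they call the *relativity gap*. They use this as a way of closing the gap in the dynamics, and in a CartPole experiment it recovers the true pole length.

What such training can achieve in general is left open. If the gap vanishes for every policy, what has the simulator learned? Can measurements near the current policy force this outcome? Is much less needed if the simulator only has to rank policies correctly? Three lines of earlier work bear on these questions.

The first is value-aware model learning (Farahmand et al. 2017; Grimm et al. 2020), whose premise is that a model built for one task may ignore much of the dynamics. Proper value equivalence (Grimm et al. 2021) asks for equal values from every starting state. Equality of returns is weaker, since it gives one number per policy. Dann et al. (2026) train simulators against adversarially chosen policies.

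The second is identifiability. For fixed dynamics, the rewards that induce the same ranking of policies are known: they differ by potential shaping and positive scaling of the expected reward (Ng et al. 1999; Skalse et al. 2022; Skalse and Abate 2023). Information about the dynamics can be extracted from good behavior on large families of tasks (Richens et al. 2025; Batra 2026). In our setting there is one task, and the return is nonlinear in the unknown dynamics.

The third is algebraic, and is closest to our technique. Extending Loewy (1986), Chatterjee et al. (2025) show that irreducible matrices with equal principal minors are related by diagonal similarity and partial transpositions, and they give a deterministic polynomial-time test. Aravind et al. (2026) learn such matrices from minors of low order after a random shift. Hartley and Schaffalitzky (2009) find a related twofold ambiguity in generic projective reconstruction, and Pemmasani (2026) connects principal minors to time reversal of uncontrolled chains. Our reversal move is a rooted form of the partial transposition, and it also appears for tournaments in Boussaïri et al. (2004). Once Lemma 1 is available, the theorem of Chatterjee et al. offers another route to the exact test and to the two-action classification. Our proofs do not use these results.

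In this paper we attach to an MDP an *influence matrix*, and show that it obeys a closed differential equation in the policy. Combined with a classical theorem on graphs, this equation classifies all pairs with zero gap, for any number of actions and with no ergodicity or genericity assumption on the MDPs (Theorem 2). We then extend the classification to rankings (Theorem 4), prove that one task typically determines all tasks (Theorems 5 and 6), and give the decision algorithm (Theorem 7). To our knowledge, neither return equivalence nor ranking equivalence has previously been classified when the dynamics differ.

## 2 Preliminaries

**Reinforcement Learning.** All environments share finite state and action sets $\mathcal S,\mathcal A$, a discount $\gamma\in(0,1)$ and an initial distribution $\mu$. The target has dynamics $P$ and expected reward $r(s,a)$. Hats mark quantities of the source. We allow $\hat r\neq r$, because a shared reward $r(s,a,s')$ has different expectations under different dynamics.

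A policy is stationary and randomized, and $\Pi$ is the set of policies. A policy is *interior* if all its probabilities are positive. Put

$$N^\pi=(I-\gamma P_\pi)^{-1},\qquad d^\pi=\mu^\top N^\pi,\qquad V^\pi=N^\pi r_\pi,$$

$$Q^\pi=r+\gamma PV^\pi,\qquad J(\pi)=d^\pi r_\pi .$$

These are rational functions of $\pi$ without poles on $\Pi$. The occupancy $d^\pi$ is a row vector with sum $1/(1-\gamma)$. We drop the superscript when the policy is clear.

**The Policy Improvement Theorem.** For any two policies (Kakade and Langford 2002),

$$J(\pi')-J(\pi)=\sum_s d^{\pi'}_s\sum_a\big(\pi'(a|s)-\pi(a|s)\big)Q^\pi(s,a).\tag{1}$$

**Modules and Reversals.** Let $m$ be a square matrix. A nonempty set $M$ of indices is a *module* if, for every $u\notin M$, neither $m_{su}$ nor $m_{us}$ depends on the choice of $s\in M$. Singletons and the whole index set are the trivial modules. To *reverse* a module is to transpose the $M\times M$ submatrix. A *rearrangement* of $m$ is the result of finitely many reversals, each applied to a module of the current matrix.

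**Gallai's Theorem.** Suppose that a graph with at least two vertices and its complement are both connected. Then the vertices can be partitioned so that between any two parts either all edges or none are present, and so that the quotient graph and its complement both have the following properties (Gallai 1967; Seinsche 1974).

- **(G1)** There is an induced path on four vertices.
- **(G2)** Any two edges are linked by a chain of edges in which consecutive members have the form $us,ut$ with $st$ not an edge.

## 3 The Influence Lemma

A *direction* at state $s$ is a vector $\xi_s\in\mathbb R^{\mathcal A}$ with sum zero. Let $\partial_s$ denote differentiation with respect to $\pi(\cdot|s)$ along $\xi_s$, and define

$$A_s=\sum_a\xi_s(a)Q^\pi(s,a),\qquad K_{st}=\gamma\sum_{a,u}\xi_s(a)P(u|s,a)N^\pi_{ut},\qquad G_s=d_sA_s .$$

Each is a linear form in $\xi_s$. The policy gradient theorem says that $G_s=\partial_sJ$.

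A state is *relevant* if $J$ depends on the policy at that state. Let $\mathcal I$ be the set of relevant states. An interior policy is *regular* if the form $G_s$ is nonzero for every $s\in\mathcal I$. Almost every policy is regular. The *influence matrix* is

$$k_{st}=\frac{K_{st}}{A_sd_t}=\frac{\partial_s\log d_t}{\partial_sJ},\qquad s,t\in\mathcal I .$$

The entry $k_{st}$ is the relative change in visits to $t$ per unit of return gained by acting differently at $s$. We keep the directions as indeterminates. At a fixed regular policy, $k_{st}$ is thus a ratio of two linear forms in $\xi_s$, and entries are compared in the field $\mathbb R(\xi)$. When the policy also varies, they lie in $\mathbb F=\mathbb R(\pi,\xi)$.

For a square matrix $m$ and $Y=\operatorname{diag}(y)$, define the power series

$$F_m(y)=\mathbf 1^\top(I-Ym)^{-1}Y\mathbf 1=\sum_{n\ge1}\ \sum_{s_1,\dots,s_n}y_{s_1}m_{s_1s_2}y_{s_2}\cdots m_{s_{n-1}s_n}y_{s_n}.$$

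**Lemma 1.** *Let $\pi_z(\cdot|s)=\pi(\cdot|s)+z_s\xi_s$ be a policy, and let $Z=\operatorname{diag}(z)$. Then*

$$d^{\pi_z}=d(I-ZK)^{-1},\qquad J(\pi_z)-J(\pi)=d(I-ZK)^{-1}ZA.\tag{2}$$

*If $\pi$ is regular and $z$ is supported on $\mathcal I$, then*

$$J(\pi_z)-J(\pi)=F_k(y),\qquad y_s=G_sz_s.\tag{3}$$

*For all $s,t,u\in\mathcal I$, the derivation $\delta_u=G_u^{-1}\partial_u$ of $\mathbb F$ satisfies*

$$\delta_uk_{st}=(k_{su}-k_{st})(k_{ut}-k_{st})-k_{st}^2.\tag{4}$$

The proof is in Appendix A. Two points deserve attention.

- For $s\ne t$, the coefficients of $y_s^2$, $y_sy_t$ and $y_s^2y_t$ in $F_k$ are
$$k_{ss},\qquad k_{st}+k_{ts},\qquad k_{ss}(k_{st}+k_{ts})+k_{st}k_{ts}.\tag{5}$$
So the returns reveal the unordered pair $\{k_{st},k_{ts}\}$. What they may hide is which state influences which.
- A module $M$ of $k$ behaves like a subtask with one entrance and one exit. Changing the policy outside $M$ rescales the visits to all states of $M$ equally. Two changes inside $M$ with the same first-order effect on the return have the same first-order effect on visits to relevant states outside $M$.

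## 4 Zero Relativity Gap

Appendix B defines a set of regular policies that we call *generic*. This set depends on the target alone, and it contains every interior policy outside the zero set of some nonzero polynomial. Since equal returns imply equal sets of relevant states, the next theorem covers every pair with zero gap.

**Theorem 2.** *Suppose that the source and the target have the same relevant states. The following are equivalent.*

*(a) $\hat J(\pi)=J(\pi)$ for every $\pi\in\Pi$.*

*(b) At some generic policy, $\hat J-J$ and all its derivatives of order at most three vanish.*

*(c) At some regular policy, $\hat J=J$, $\hat G=G$, and $\hat k$ is a rearrangement of $k$.*

*When they hold, (c) holds at every regular policy.*

The proof is in Appendix C. Condition (c) says that reversing subtasks is the only source of ambiguity in the influence matrix. Exchanging two consecutive subtasks is a special case: reverse their union, then reverse each one.

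The order of quantifiers in (b) matters. One may draw a policy at random, measure the target around it, and only then fit the source. If all states are relevant in the target, any source that matches the measurements to third order is exact for every policy. RTO matches order zero. The next result shows that order two is still insufficient.

**Proposition 3.** *Suppose that $|\mathcal S|\ge4$, all transition probabilities are positive, and all states are relevant. For every regular $\pi$ there are sources with $\hat r=r$ and $\hat P$ arbitrarily close to $P$ such that $\hat J-J$ vanishes to second order at $\pi$, while every nonempty open set of policies contains two that $J$ and $\hat J$ order strictly oppositely.*

The proof is in Appendix D.

## 5 Ranking-Preserving Transfer

Policy selection only needs comparisons. Call the source *faithful* on a set of policies if the set contains no $\pi,\pi'$ with $J(\pi)>J(\pi')$ and $\hat J(\pi)<\hat J(\pi')$. This appears to allow an arbitrary increasing distortion of the return. In fact it adds only three real parameters.

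**Theorem 4.** *Suppose that $J$ and $\hat J$ are nonconstant. The following are equivalent.*

*(a) The source is faithful on some nonempty open set of policies.*

*(b) $J$ and $\hat J$ induce the same ranking of $\Pi$.*

*(c) $\hat J=\psi(J)$ for an increasing linear fractional map $\psi$ with no pole in $J(\Pi)$.*

*(d) The relevant states agree, and at some regular policy there are reals $\lambda>0$ and $\kappa$ such that $\hat G=\lambda G$ and $\lambda\hat k-\kappa\mathbf 1\mathbf 1^\top$ is a rearrangement of $k$.*

*When they hold, (d) holds at every regular policy, with $\lambda=\psi'(J)$ and $\kappa=\psi''(J)/(2\psi'(J))$.*

The proof is in Appendix C. The equivalence of (a) and (b) is the analogue for dynamics of the reward-hacking theorem of Skalse et al. (2022). We believe it has been noticed in work on model exploitation and claim no priority for it. The contribution is the description in (c) and (d). The proof of (c) uses the familiar fact that values are linear fractional along a change at one state (Dadashi et al. 2019).

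## 6 Transfer from One Task to All Tasks

Call the target *rigid* if all states are relevant and the following hold.

- **(R1)** As a matrix over $\mathbb F$, $k$ has only trivial modules.
- **(R2)** Some off-diagonal entry $k_{st}$ depends on $\xi_s$.
- **(R3)** The functions $J$ and $d_t$, $t\in\mathcal S$, are linearly independent on $\Pi$.

Condition (R2) says that some change at $s$ alters the visits to $t$ without altering the return to first order. It requires at least three actions.

**Theorem 5.** *Let the target be rigid. If $\hat J$ is nonconstant and the source is faithful on a nonempty open set, then $\hat d^\pi=d^\pi$ for every $\pi\in\Pi$. This equality of occupancies holds if and only if*

$$\hat P(t|s,a)=P(t|s,a)+\Phi_t(s)-\gamma\sum_uP(u|s,a)\Phi_t(u)\tag{6}$$

*for vectors $\Phi_t\in\mathbb R^{\mathcal S}$ with $\mu^\top\Phi_t=0$ and $\sum_t\Phi_t=0$.*

*If $|\mathcal S|\ge3$ and $|\mathcal A|\ge3$, then for every $\mu$ and $\gamma$, Lebesgue almost every $(P,r)$ is rigid.*

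The proof is in Appendix E. Equal occupancies give equal returns for every reward function of $(s,a)$. A rigid target therefore admits no simulator that is exact for its own task and wrong for another.

Theorem 5 also says what RTO can identify. Suppose the target is rigid, $P$ is positive and $\hat r=r$. Then the sources with zero gap are exactly those in (6), which is potential shaping applied to the dynamics. They form a polytope of dimension $(|\mathcal S|-1)^2$. Returns never recover $P$ itself in this case, but they recover all of its stationary occupancies.

We next give a quantitative version. Restrict directions to $\|\xi_s\|_1\le1$. The target has *margin* $\sigma\in(0,1]$ at an interior policy if the following hold.

- **(M1)** For all $s\neq t$ there are two directions at $s$, both with $|G_s|\ge\sigma$, whose values of $k_{st}$ differ by at least $\sigma$.
- **(M2)** Every $c\in\mathbb R^{\mathcal S}$ with $\sum_td_tc_t=0$ satisfies $|\sum_tK_{st}c_t|\ge\sigma\|c\|_\infty$ for some state $s$ and direction.

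Appendix E shows that, with at least three states and actions, almost every target has a positive margin at any given interior policy.

**Theorem 6.** *Let $|\mathcal S|\ge2$, let $r$ and $\hat r$ take values in $[0,1]$, and let the target have margin $\sigma$ at $\pi$. Fix $0<\rho\le\min\{(1-\gamma)/8,\ \min_{s,a}\pi(a|s)\}$. Suppose that $|\hat J-J|\le\varepsilon$ on the policies that differ from $\pi$ at no more than two states, by at most $\rho$ in $\ell_1$ at each. Then, for an absolute constant $C$,*

$$\sup_{\pi'\in\Pi}\|\hat d^{\pi'}-d^{\pi'}\|_1\le\left(\frac{|\mathcal S|}{(1-\gamma)\rho\sigma}\right)^{C}\varepsilon .$$

The proof is in Appendix F. The hypothesis involves one task and small changes to one policy, and assumes no closeness of $\hat P$ to $P$. The conclusion bounds the gap for every policy and every shared reward $r'(s,a)\in[-1,1]$.

## 7 The Return Equivalence Test (RET) Algorithm

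Theorem 2 reduces a statement about all policies to a comparison of two matrices. Let $k,m$ be matrices indexed by $\mathcal I$, and let $W\subseteq\mathcal I$. A *common split* of $W$ is a partition into at least two parts, each a module of both restrictions $k|_W$ and $m|_W$, such that the entries between different parts follow one of three patterns.

- **Kept:** $m_{st}=k_{st}$.
- **Reversed:** $m_{st}=k_{ts}$.
- **Serial:** there are two values $a,b$ and a linear order of the parts such that $k_{st}=a$ if the part of $s$ comes first and $k_{st}=b$ otherwise. The same holds for $m$, with the same $a,b$ and a possibly different order.

> **Algorithm 1: Return Equivalence Test.**
>
> **Input:** a source and a target with rational data.
>
> 1. Compute both sets of relevant states and a regular policy $\pi$ of the target. Reject if the sets differ.
> 2. At $\pi$, reject unless $\hat J=J$ and $\hat G=G$. Put $m=\hat k$, and reject unless $m$ and $k$ have the same diagonal.
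> 3. Start with $W=\mathcal I$. If $|W|\ge2$, find any common split of $W$ and repeat this step on each part. Reject if there is none.
> 4. Accept.

To test rankings, step 2 instead looks for reals $\lambda>0$ and $\kappa$ such that $\hat G=\lambda G$ and $m=\lambda\hat k-\kappa\mathbf 1\mathbf 1^\top$ has the diagonal of $k$.

**Theorem 7.** *Algorithm 1 decides in deterministic polynomial time whether $\hat J=J$ on $\Pi$. Its variant decides in deterministic polynomial time whether $J$ and $\hat J$ induce the same ranking.*

The proof is in Appendix G. The next result, proved in Appendix H, shows that the test cannot be made tolerant to error on all inputs.

**Proposition 8.** *For every fixed $\eta\in(0,1)$, it is NP-hard to distinguish*

$$\max_\pi|\hat J(\pi)-J(\pi)|\ge\tfrac12\qquad\text{from}\qquad\max_\pi|\hat J(\pi)-J(\pi)|\le\exp(-|\mathcal S|^{1-\eta}).$$

*This holds with three actions, returns in $[0,1]$, and environments that differ only in the transition from the initial state.*

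## 8 Didactic Examples

Both nontrivial patterns occur between MDPs that share their reward and initial state. In each example the initial state offers no choice, and a goal state pays one unit once.

**Exchanging Two Subtasks.** Take two MDPs on disjoint states, each ending in success or in an absorbing failure. Let $W_i(\pi)=\mathbb E[\gamma^{T_i};\text{success}]$, where $T_i$ is the duration of subtask $i$. The target requires subtask 1 and then subtask 2 before the goal, and the source uses the opposite order. Both returns equal $\gamma W_1W_2$. For relevant $s$ in subtask 1 and $t$ in subtask 2, we have $(k_{st},k_{ts})=(1/J,0)$ and $(\hat k_{st},\hat k_{ts})=(0,1/J)$. The subtasks may have any number of actions.

**Reversing Time.** At each of the states $1,2,3,4$, the agent continues with probability $x_i$ and otherwise quits. Continuing has the following effect.

| From | Target | Source |
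|---|---|---|
| initial state | 1 w.p. 1/3, 2 w.p. 2/3 | 3 w.p. 2/3, 4 w.p. 1/3 |
| 1 | 3 | goal |
| 2 | 3 or 4, equally likely | goal |
| 3 | goal | 1 or 2, equally likely |
| 4 | goal | 2 |

Both returns equal $\gamma^3(x_1x_3+x_2x_3+x_2x_4)/3$. The nonzero entries of $k$ are $k_{13},k_{23},k_{24}$. It has only trivial modules, and $\hat k=k^\top$. A reward placed on state 1 distinguishes the two environments, so the conclusion of Theorem 5 can fail without rigidity.

## 9 Future Work

Our results concern finite MDPs and the full class of stationary policies. In continuous state spaces the influence matrix becomes a kernel, and it would be useful to know whether the classification survives. Policies that share parameters across states may admit more equivalent simulators, and this may be where task-specific models gain their advantage. Finally, Theorems 2 and 6 suggest training a simulator on the returns of small perturbations of the current policy. The best sample complexity of such a method is open.

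## Appendix A: Proof of Lemma 1

By definition, $ZK=\gamma(P_{\pi_z}-P_\pi)N^\pi$. Hence

$$I-ZK=(N^{\pi_z})^{-1}N^\pi.\tag{7}$$

This gives the first identity in (2), and (1) gives the second. Expanding the inverse,

$$J(\pi_z)-J(\pi)=\sum_{n\ge1}\sum_{s_1,\dots,s_n}d_{s_1}z_{s_1}K_{s_1s_2}z_{s_2}\cdots K_{s_{n-1}s_n}z_{s_n}A_{s_n}.\tag{8}$$

Substituting $K_{st}=A_sk_{st}d_t$ proves (3).

Differentiating the inverse that defines $N$ gives $\partial_uN_{vt}=N_{vu}K_{ut}$ and $\partial_uV(v)=N_{vu}A_u$. Therefore

$$\partial_uJ=d_uA_u,\qquad\partial_ud_t=d_uK_{ut},\qquad\partial_uA_s=K_{su}A_u,\qquad\partial_uK_{st}=K_{su}K_{ut}.$$

The quotient rule now yields $\partial_uk_{st}=G_u(k_{su}k_{ut}-k_{st}k_{su}-k_{st}k_{ut})$, which is (4). ∎

We will often use the special case

$$\delta_sk_{st}=\delta_tk_{st}=-k_{st}^2.\tag{9}$$

## Appendix B: Some Useful Lemmas

**Lemma 9.** *Reversing a module of $m$ does not change $F_m$. Moreover,*

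$$F_{m+\kappa\mathbf 1\mathbf 1^\top}=\frac{F_m}{1-\kappa F_m},\qquad F_m(\lambda y)=\lambda F_{\lambda m}(y).$$

*Proof.* We have $F_m=\mathbf 1^\top w$, where $w$ is the unique power series solution of $w=Y(\mathbf 1+mw)$.

Let $M$ be a module. The quantity $\beta=1+\sum_{u\notin M}m_{su}w_u$ is the same for all $s\in M$, so $\sum_{s\in M}w_s=\beta F_{m|_M}$. The equations for $u\notin M$ involve $(w_s)_{s\in M}$ only through this sum. Thus $F_m$ depends on $m|_M$ only through $F_{m|_M}$. That series is invariant under transposition, as one sees by reading each sequence backwards.

For $m+\kappa\mathbf 1\mathbf 1^\top$, the corresponding solution satisfies $\mathbf 1^\top w=(1+\kappa\mathbf 1^\top w)F_m$, which gives the first formula. The second is immediate from the series. ∎

**Lemma 10.** *If $k$ and $m$ have the same diagonal and step 3 of Algorithm 1 does not reject, then $m$ is a rearrangement of $k$.*

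*Proof.* Use induction on $|W|$. A module of the restriction to a part is a module of the whole matrix. So we can first make $k$ agree with $m$ inside every part, leaving the entries between parts unchanged.

For a kept split we are done. For a reversed split, reverse $W$ and then each part. For a serial split, the union of two consecutive parts is a module. Reversing it, and then each of the two parts, exchanges their positions. Such exchanges generate all orders. ∎

For distinct $s,t,u$, the coefficient of $y_sy_ty_u$ in $F_m$ is

$$T_m(s,t,u)=m_{st}(m_{tu}+m_{us})+m_{ts}(m_{su}+m_{ut})+m_{su}m_{ut}+m_{tu}m_{us}.\tag{10}$$

It is invariant under transposition of $m$. For a set $\mathcal R$ of unordered pairs, let $k^{\mathcal R}$ be obtained from $k$ by exchanging $k_{st}$ and $k_{ts}$ for each $st\in\mathcal R$.

Consider the finitely many elements $T_{k^{\mathcal R}}(s,t,u)-T_k(s,t,u)$ of $\mathbb F$. A regular policy is **generic** if each of these that is nonzero in $\mathbb F$ remains a nonzero function of $\xi$ at that policy. The interior policies that are not generic lie in the zero set of a nonzero polynomial.

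**Lemma 11.** *Let $\pi$ be generic, and let $m$ be a matrix over $\mathbb R(\xi)$ such that $F_m$ and $F_{k(\pi)}$ agree up to degree three. Then $m$ and $k(\pi)$ have the same diagonal, and every $W\subseteq\mathcal I$ with $|W|\ge2$ has a common split.*

*Proof.* By (5), the diagonals agree and $m=k^{\mathcal R}(\pi)$ for some $\mathcal R$. By genericity, $T_{k^{\mathcal R}}=T_k$ holds in $\mathbb F$ for all triples. A common split is specified by equalities between entries, so it suffices to find one for $k$ and $k^{\mathcal R}$ over $\mathbb F$. There we may differentiate identities.

Color a pair $st$ *gray* if $k_{st}=k_{ts}$. Color any other pair *red* if it is in $\mathcal R$, and *blue* if it is not.

**Step 1: a forcing rule.** We claim that, for distinct $s,t,u$, if $st$ is red and neither $su$ nor $tu$ is red, then

$$k_{su}=k_{tu}\quad\text{and}\quad k_{us}=k_{ut}.\tag{11}$$

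Within this triple, only the entries of $st$ change. So (10) gives

$$0=T_{k^{\mathcal R}}-T_k=(k_{ts}-k_{st})(k_{tu}+k_{us}-k_{su}-k_{ut}).$$

Hence $k_{su}+k_{ut}=k_{tu}+k_{us}$. Applying $\delta_u$ and using (9) gives $k_{su}^2+k_{ut}^2=k_{tu}^2+k_{us}^2$. The multisets $\{k_{su},k_{ut}\}$ and $\{k_{tu},k_{us}\}$ are therefore equal.

Either (11) holds, or $p:=k_{su}=k_{us}$ and $q:=k_{ut}=k_{tu}$. In the second case, apply $\delta_t$ to $k_{su}=k_{us}$. By (4),

$$(k_{st}-p)(q-p)=(q-p)(k_{ts}-p).$$

Since $k_{st}\neq k_{ts}$, we get $p=q$, and (11) holds again.

Replacing $\mathcal R$ by its complement transposes $k^{\mathcal R}$ and preserves $T$. So (11) also holds if $st$ is blue and neither $su$ nor $tu$ is blue.

**Step 2: the disconnected cases.** Suppose that the red graph on $W$ is disconnected. Applying (11) along red paths shows that each component is a module of $k|_W$. Between components, $k^{\mathcal R}=k$. The components thus form a kept split. In the same way, if the blue graph is disconnected, its components form a reversed split.

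**Step 3: the parts in the connected case.** Suppose that both graphs are connected. Apply Gallai's theorem to the red graph on $W$. A *transversal* is a set with one vertex from each part, and its red graph is a copy of the quotient. By (G1), a transversal contains two disjoint red pairs and two disjoint non-red pairs. Hence two transversals that differ in one vertex share a red pair and a non-red pair.

In a transversal, apply (G2) to the complement of the red graph. Each link consists of non-red pairs $us,ut$ with $st$ red, so (11) applies. All non-red pairs of the transversal therefore carry the same two values. In particular, they are all gray or all blue. By changing one vertex at a time, the same alternative holds in all transversals. As the blue graph is connected, all non-red pairs between parts are blue.

We can now apply (G2) to the red graph, using the blue version of (11). All red pairs of a transversal carry the same two values as well.

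For either color, the ordered entries on one pair determine those on every other pair of that color in the transversal, through a chain that depends only on the quotient. Two transversals that differ in one vertex consequently have the same off-diagonal entries, when indexed by parts. So each part is a module of $k|_W$. The color between two parts is constant, so each part is also a module of $k^{\mathcal R}|_W$.

**Step 4: the split is serial.** Let $a\ne b$ be the values on red pairs between parts, and let $a',b'$ be those on blue pairs. By (G1), a transversal contains an induced red path $s,t,u,v$. Say $k_{st}=a$ and $k_{ts}=b$.

Since $uv$ is red, (9) gives $\delta_va=-a^2$ and $\delta_vb=-b^2$. Comparing with (4),

$$(k_{sv}-a)(k_{vt}-a)=0,\qquad(k_{tv}-b)(k_{vs}-b)=0.$$

The pairs $sv$ and $tv$ are blue, so $\{a,b\}=\{a',b'\}$. Thus every pair between parts carries the values $a,b$, and (9) gives $\delta_wa=-a^2$ for every $w\in W$.

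Orient $s\to t$ when $k_{st}=a$. This defines a tournament on the parts. For a cycle $s\to t\to w\to s$, equation (4) would give $\delta_wa=(b-a)^2-a^2$, a contradiction. So the tournament is a linear order.

The matrix $k^{\mathcal R}$ defines a tournament in the same way. The quantity (10) equals $a^2+4ab+b^2$ on a transitive triple and $3a^2+3b^2$ on a cyclic one. These differ by $2(a-b)^2\ne0$. Since $T_{k^{\mathcal R}}=T_k$, the second tournament is also a linear order. The split is serial. ∎

**Lemma 12.** *Let $\hat J=\psi(J)$, with $\psi$ as in Theorem 4(c). At a regular policy put $\lambda=\psi'(J)$, $\kappa=\psi''(J)/(2\psi'(J))$ and $m=\lambda\hat k-\kappa\mathbf 1\mathbf 1^\top$. Then $m$ and $k$ have the same diagonal, and every $W\subseteq\mathcal I$ with $|W|\ge2$ has a common split. In particular, $m$ is a rearrangement of $k$.*

*Proof.* The relevant states agree, $\hat G=\lambda G$, and

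$$\psi(J+w)-\psi(J)=\frac{\lambda w}{1-\kappa w}.$$

By (3) and Lemma 9, $F_{\lambda\hat k}=F_k/(1-\kappa F_k)$, and hence $F_m=F_k$. At a generic policy, Lemma 11 applies.

For any other regular policy, take generic policies converging to it. Along a subsequence, the partition, pattern and orders chosen for each $W$ are constant. The resulting conditions are equalities between entries. They pass to the limit for every $\xi$ at which all limiting $G_s$, $s\in\mathcal I$, are nonzero, so they hold in $\mathbb R(\xi)$. Lemma 10 gives the last assertion. ∎

## Appendix C: Proofs of Theorems 2 and 4

**Theorem 2.** Clearly (a) implies (b). Under (b), we have $\hat G=G$ at the given policy, so it is regular for the source. By (3), $F_{\hat k}$ and $F_k$ agree up to degree three. Lemmas 11 and 10 give (c).

Under (c), Lemma 9 gives $F_{\hat k}=F_k$. By (3), $\hat J(\pi_z)=J(\pi_z)$ for $z$ supported on $\mathcal I$ and all directions outside finitely many hyperplanes. Continuity removes the restriction on directions. Neither return depends on the policy outside $\mathcal I$, so (a) follows.

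The final assertion is Lemma 12 with $\psi$ the identity. ∎

**Theorem 4.** Clearly (c) implies (b), and (b) implies (a). Lemma 12 shows that (c) implies (d) at every regular policy. We show that each of (a) and (d) implies an identity

$$(\hat J-\hat J_0)\big(1-\kappa(J-J_0)\big)=\lambda(J-J_0)\quad\text{on }\Pi,\tag{12}$$

with real constants and $\lambda>0$. This implies (c). Indeed, if the second factor vanished at some policy, then (12) would give $J=J_0$ there, and the factor would equal one.

Under (d), let $J_0,\hat J_0$ be the returns at the given policy. Lemma 9 gives $F_{\lambda\hat k}=F_k/(1-\kappa F_k)$. Then (3) gives (12), as in the previous proof.

Under (a), the derivatives of $J$ and $\hat J$ along any direction cannot have strictly opposite signs at an interior policy of the open set. So the two gradients are positively proportional wherever both are nonzero. Choose a policy in the set that is regular for both environments, with returns $J_0,\hat J_0$ and $\hat G=\lambda G$. Taking $J$ as a local coordinate shows that $\hat J$ is a function of $J$ near this policy.

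To identify that function, move at one relevant state along a fixed direction with $G_s\ne0$. By (3),

$$J-J_0=\frac{y}{1-k_{ss}y},\qquad\hat J-\hat J_0=\frac{\lambda y}{1-\lambda\hat k_{ss}y}.$$

Eliminating $y$ gives (12) near the chosen policy, with $\kappa=\lambda\hat k_{ss}-k_{ss}$. Both sides are rational, so (12) holds on $\Pi$. ∎

## Appendix D: Proof of Proposition 3

Since $|\mathcal S|\ge4$, there are independent vectors $v,w$ orthogonal to both $(d_t)_t$ and $(d_tr_\pi(t))_t$. Put $\omega=\tau(vw^\top-wv^\top)$ and

$$\hat P(\cdot|s,a)=P(\cdot|s,a)+\frac{Q(s,a)-V(s)}{\gamma}\sum_t\omega_{st}d_t\,(I-\gamma P_\pi)_{t,\cdot}.$$

The first orthogonality condition preserves row sums, so $\hat P$ is a transition kernel for small $\tau$. The advantage averages to zero under $\pi$, so $\hat P_\pi=P_\pi$. Thus $N,d,V$ are unchanged at $\pi$. Since $(I-\gamma P_\pi)V=r_\pi$, the second condition gives $\hat Q=Q$.

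It follows that $\hat G=G$ and $\hat K_{st}=K_{st}+A_s\omega_{st}d_t$, that is, $\hat k=k+\omega$. As $\omega$ is antisymmetric, (3) and (5) show that the returns agree to second order.

Suppose the source were faithful on a nonempty open set. Theorem 4 would give $\hat J=\psi(J)$, and agreement to second order would force $\psi$ to be the identity. Then (5) would give $k_{st}+\omega_{st}\in\{k_{st},k_{ts}\}$. For a pair with $v_sw_t\ne w_sv_t$, this holds for at most one nonzero $\tau$. Every other small nonzero $\tau$ gives the required source. ∎

## Appendix E: Proof of Theorem 5

**Occupancies.** By Theorem 4, $\hat J=\psi(J)$, and $m=\lambda\hat k-\kappa\mathbf 1\mathbf 1^\top$ is a rearrangement of $k$ at every regular policy. At almost every policy, (R1) and (R2) remain true for $k(\pi)$. There, (R1) leaves only $m=k$ and $m=k^\top$. The entry $m_{ts}$ can depend only on $\xi_t$, so (R2) excludes the transpose. Hence

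$$\partial_s\log\hat d_t=\hat G_s\hat k_{st}=G_s(k_{st}+\kappa)=\partial_s\log d_t+\tfrac12\partial_s\log\psi'(J).$$

By continuity, the equality of the two outer expressions holds at all interior policies and in all directions.

Write $\psi'(x)=(\alpha+\beta x)^{-2}$ with $\alpha+\beta J>0$. Integration gives constants $c_t$ such that $(\alpha+\beta J)\hat d_t=c_td_t$. Summing over $t$,

$$\frac{\beta}{1-\gamma}J=\sum_t(c_t-\alpha)d_t .$$

By (R3), $\beta=0$ and every $c_t$ equals $\alpha$. Thus $\hat d=d$.

**Dynamics.** The occupancy is the unique solution of $d(I-\gamma P_\pi)=\mu^\top$. So $\hat d^\pi=d^\pi$ if and only if $d^\pi(\hat P_\pi-P_\pi)=0$. This holds for all $\pi$ exactly when, for each $t$, the reward

$$r_t(s,a)=\hat P(t|s,a)-P(t|s,a)$$

has zero target return under every policy.

Suppose it does, and let $\Phi_t$ be its value function at an interior policy. All states are relevant, so all have positive occupancy. The policy gradient formula then shows that the advantage of $r_t$ is zero. This is (6), and $\mu^\top\Phi_t=0$ is its return. Conversely, a reward of this form has return $\mu^\top\Phi_t=0$ by telescoping.

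The map $\Phi\mapsto(\Phi(s)-\gamma P\Phi(s,a))_{s,a}$ is injective because $\gamma<1$. Hence $\sum_tr_t=0$ is equivalent to $\sum_t\Phi_t=0$. The two constraints on $(\Phi_t)_t$ define a space of dimension $(|\mathcal S|-1)^2$.

**Almost every target is rigid.** Fix an interior policy. Almost every $P$ is positive and has the following two properties. Each is the nonvanishing of a rational function of $P$, so one example suffices to prove it.

1. *Each $K_{st}$ is a nonzero form.* Let one action at $s$ lead to $t$ and another to some $u\neq t$. We always have $N_{ut}\le\gamma N_{tt}<N_{tt}$, so $K_{st}\ne0$.
2. *If $Kc=0$ for all directions, then $c$ is constant.* Let one action stay in place and another follow a cycle through all states. Then $Kc=0$ forces $Nc$, and hence $c$, to be constant. Constants always lie in the kernel, so this is a condition of maximal rank.

Fix such a $P$. The map $r\mapsto Q^\pi$ is a linear bijection, and $K$ does not depend on $r$. The linear forms in $\xi_s$ make up a space of dimension $|\mathcal A|-1\ge2$. So for almost every $r$, the forms $A_s$ and $K_{st}$ are independent for all $s,t$. Also, for almost every $r$, the tuple $(A_s)_s$ is not of the form $Kc$, since such tuples span at most $|\mathcal S|$ of at least $2|\mathcal S|$ dimensions.

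All states are then relevant, and every $k_{st}$ depends on $\xi_s$. This gives (R2). It also gives (R1), since $k_{su}\neq k_{tu}$ whenever $s\ne t$.

If $\beta J=\sum_tc_td_t$, differentiation gives $\beta A=Kc$. So $\beta=0$ and $c$ is constant, and then $c=0$. This is (R3).

Finally, the same properties give (M1), and by compactness (M2), for some $\sigma>0$. ∎

## Appendix F: Proof of Theorem 6

Put $H=1/(1-\gamma)$ and $\Lambda=|\mathcal S|H/(\rho\sigma)\ge16$. Write $x\lesssim y$ if $|x|\le\Lambda^{C'}y$ for an absolute constant $C'$. We may assume that $\varepsilon$ is below any fixed negative power of $\Lambda$, since the left side of the claimed bound is at most $2H$. In both environments, $|K_{st}|$, $|A_s|$ and $d_s$ are at most $H$.

**Step 1: Taylor coefficients.** Fix $s\ne t$ and directions, and vary only $z_s,z_t$. On the complex bidisc $|z_s|,|z_t|\le\rho$, the determinants $D=\det(I-ZK)$ and $\hat D=\det(I-Z\hat K)$ are within $1/2$ of one.

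By (2), $(\hat J-J)D\hat D$ is a polynomial of degree at most two in each variable. It is at most $3\varepsilon$ in absolute value on the real square, so it is $O(\varepsilon)$ on the bidisc. Divide by $D\hat D$ and apply Cauchy's estimates. All Taylor coefficients of $\hat J-J$ of degree at most three are $\lesssim\varepsilon$.

**Step 2: influences.** In particular, $\hat G_s-G_s\lesssim\varepsilon$. Call a direction *good* if $|G_s|\ge\sigma/2$. For such a direction, $|\hat G_s|\ge\sigma/4$. Good directions exist at every state, so $d_s,\hat d_s\ge\sigma/(4H)$. The entries of $k$ and $\hat k$ are therefore $\lesssim1$ along good directions.

By (3) and (5), along good directions each of

$$k_{ss},\qquad k_{st}+k_{ts},\qquad k_{st}k_{ts}$$

differs from its source counterpart by $\lesssim\varepsilon$. Fix a good $\xi_t$ and put $\omega=\hat k_{ts}-k_{ts}$, which does not depend on $\xi_s$. The estimates for the sum and the product give

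$$\omega\,(k_{st}-k_{ts}-\omega)\lesssim\varepsilon$$

for every good $\xi_s$. Subtract this relation at the two directions in (M1). We obtain $\omega\lesssim\varepsilon$.

Let $L_{st}=\partial_s\log d_t=G_sk_{st}$, a linear form in $\xi_s$. We have shown that $\hat L_{st}-L_{st}\lesssim\varepsilon$ along good directions, for all $s,t$. If $|G_s(\xi^\circ)|\ge\sigma$ and $\xi$ is any direction, one of $(\xi^\circ\pm\xi)/2$ is good. By linearity, the estimate holds along all directions.

**Step 3: the occupancy of $\pi$.** Total occupancy is constant, so $\sum_tL_{st}d_t=\sum_t\hat L_{st}\hat d_t=0$. Put $c_t=\hat d_t/d_t-1$. Then $\sum_td_tc_t=0$, and

$$d_s\sum_tK_{st}c_t=\sum_tL_{st}(\hat d_t-d_t)=\sum_t(L_{st}-\hat L_{st})\hat d_t\lesssim\varepsilon .$$

By (M2), $\|\hat d-d\|_1\lesssim\varepsilon$. Since $K_{st}=L_{st}d_t/d_s$, we also have $\hat K_{st}-K_{st}\lesssim\varepsilon$.

**Step 4: all other policies.** Any $\pi'$ equals $\pi_z$ with $z_s=2$ and $\xi_s=(\pi'(\cdot|s)-\pi(\cdot|s))/2$. By (2),

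$$\hat d^{\pi'}-d^{\pi'}=\big[\hat d-d+\hat d^{\pi'}Z(\hat K-K)\big](I-ZK)^{-1}.$$

The bracket has $\ell_1$ norm $\lesssim\varepsilon$. By (7), the last matrix is $(I-\gamma P_\pi)N^{\pi'}$, whose absolute row sums are at most $2H$. ∎

## Appendix G: Proof of Theorem 7

**Correctness.** The case of a constant return is settled by steps 1 and 2. Otherwise, if the algorithm accepts, Lemma 10 and Theorem 2 or 4 give the claimed equivalence. Conversely, if the equivalence holds, Lemma 12 shows that step 2 passes and that every set met in step 3 has a common split, whichever splits were chosen earlier.

**Finding a regular policy.** Unreachable states are irrelevant, and can be discarded. All remaining states have positive occupancy at interior policies. Start from the uniform policy, and let $\mathcal Z$ be the set of states whose form $A_s$ is currently zero.

Suppose that $K_{st}\ne0$ for some $s\in\mathcal Z$ and $t\notin\mathcal Z$. Choose a direction $\xi^\circ=e_a-e_b$ at $t$ with $A_t(\xi^\circ)\ne0$. By (7) and the Bellman equation, a step of size $z$ along it replaces each form $A_v$ by

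$$A_v+\frac{zA_t(\xi^\circ)}{1-zK_{tt}(\xi^\circ)}\,K_{vt}.$$

The scalar factor is injective in $z$. So $s$ leaves $\mathcal Z$ for any $z\ne0$, and each state outside $\mathcal Z$ enters it for at most one $z$. One of the values

$$z=\frac{j}{2|\mathcal A||\mathcal S|(|\mathcal S|+1)},\qquad j=1,\dots,|\mathcal S|+1,$$

therefore shrinks $\mathcal Z$. There are at most $|\mathcal S|$ such steps. The policy stays interior and has polynomial bit length.

At termination, $A_s=0$ and $K_{st}=0$ for all $s\in\mathcal Z$ and $t\notin\mathcal Z$. Every term of (8) that meets $\mathcal Z$ then vanishes. So the relevant states are exactly those outside $\mathcal Z$, and the current policy is regular. The same procedure finds the relevant states of the source.

**Finding a common split.** Entries are ratios of linear forms with rational coefficients, so they can be compared by cross-multiplication. Try the kept pattern, the reversed pattern, and the serial pattern for each candidate $(a,b)=(k_{st},k_{ts})$ with $a\ne b$. A serial split with $a=b$ is already a kept split.

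For each trial, start from singletons and apply the following rules until none applies.

1. Merge two parts if a pair between them violates the pattern. In the serial case, this means that its two entries are not $\{a,b\}$ in one of the matrices.
2. Merge a part with the part of $u$ if $u$ witnesses that it is not a module in one of the matrices.
3. In the serial case, merge three parts that form a directed cycle in one of the matrices.

The current partition always refines every common split with the chosen pattern. For rule 3, note that a cyclic triple cannot meet three parts of a linear order, and cannot meet exactly two parts because the parts are modules.

If at least two parts remain, they form a common split. Otherwise no split has that pattern. There are polynomially many trials and merges, and the recursion makes fewer than $|\mathcal S|$ splits. ∎

## Appendix H: Proof of Proposition 8

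Take a 3-CNF formula with $n$ variables and $m$ clauses, and put $M=3(n+m)$. Build $\ell$ stages. Stage $j$ has two entry states $g_j,b_j$ and one state for each clause, variable and literal.

- From $g_j$, move to a uniformly random clause. The action there selects one of its literals and moves to it.
- From $b_j$, move to a uniformly random variable. The action there selects one of its two literals and moves to it.
- At a literal, the action selects $g_{j+1}$ or $b_{j+1}$.

Actions are duplicated where needed. The state $g_{\ell+1}$ pays one and moves to the absorbing state $b_{\ell+1}$. There are no other rewards. The initial state leads to $g_1$ in the source and to $b_1$ in the target. Set $\gamma=1-1/(6\ell+2)$, so that $\gamma^{3\ell+1}\ge1/2$.

Fix a policy. Let $p_j$ and $q_j$ be the distributions of the literal reached from $g_j$ and from $b_j$. Let $x_j(v)$ be the probability of selecting $g_{j+1}$ at literal $v$. Recursion on $V(g_j)-V(b_j)$ gives

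$$\hat J-J=\gamma^{3\ell+1}\prod_{j=1}^{\ell}\sum_v\big(p_j(v)-q_j(v)\big)x_j(v).$$

If the formula is satisfiable, send clauses to true literals and variables to false literals, and select $g_{j+1}$ exactly at true literals. Each sum equals one, so the gap is at least $1/2$.

Suppose it is unsatisfiable. For each variable, declare false one literal with $q_j(v)\ge1/(2n)$. Some clause has only false literals, so some false literal has $p_j(v)\ge1/(3m)$. The total variation distance between $p_j$ and $q_j$ is thus at most $1-1/M$. This bounds the absolute value of each sum, so every policy has gap at most $e^{-\ell/M}$.

Take $\ell=M^h$ for a constant integer $h$. Then $|\mathcal S|\le M^{h+2}$, and $\ell/M\ge|\mathcal S|^{1-\eta}$ once $h\ge3/\eta$. The construction has polynomial size. ∎
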